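# Wasserstein and Kalman–Wasserstein KL Divergences Without the Uniqueness Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein, Datar and Ay define the Wasserstein KL (WKL) and Kalman–Wasserstein KL (KWKL) divergences as infima of a time-weighted action over dual geodesics. They evaluate them between elliptic distributions under the conjecture that the geodesic is unique. We show that this conjecture is false in every dimension, for both geometries. In dimension at least two, the WKL divergence between a density and any of its translates is zero. On the line, we determine exactly when uniqueness holds and find the sharp low-noise asymptotics of WKL. We also prove a substitute for the conjecture: exactly one connecting dual geodesic meets the elliptic family infinitely often. We compute its KWKL action for every generator and arbitrary, non-commuting covariances. This action is the regularizer for which their control results hold.

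## 1 Introduction

For a geometry $G$ on probability densities, Stein, Datar & Ay (2026), cited below as SDA, consider the divergence

$$
D^G(\rho\mid\nu)=\inf\Big\{\int_0^1 t\,\|\dot\gamma_t\|_{\gamma_t}^2\,dt:\ \gamma\text{ is a $G$-dual geodesic from $\rho$ to $\nu$}\Big\}.\tag{1}
$$

The Fisher–Rao geometry gives the reverse KL divergence. Otto's geometry ($G=\mathrm O$) gives WKL, and the Kalman–Wasserstein geometry ($G=\mathrm{KW}$; Garbuno-Inigo et al., 2020) gives KWKL.

In the last two cases, a dual geodesic moves mass along the gradient of a time-independent potential, preconditioned by the covariance if $G=\mathrm{KW}$. Quadratic potentials preserve elliptic families. They lead to explicit expressions that stay finite as the noise vanishes, which makes them attractive as control penalties. To identify these expressions with (1), one must control all other potentials as well.

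We show that other potentials can be far cheaper, and we identify the properties that single out the quadratic one.

### 1.1 Prior Work and Contributions

The action in (1) goes back to Ay & Amari (2015), and its Wasserstein version to Ay (2024). Datar & Ay (2026) prove existence and uniqueness of O-dual geodesics *within the Gaussian manifold* and compute their action. SDA give the WKL formula for elliptic distributions (Theorem 4.10) and the KWKL formula for commuting covariances (Theorem 4.11). Their Appendix A.6 treats non-commuting Gaussians, assuming that an auxiliary matrix is invertible. All these formulas of SDA assume the uniqueness conjecture stated in their Section 4.1.

On the line, a map without fixed points is known to be the time-one map of many vector fields (see De Nitti & Fernández-Real, 2024, Remark 1.1), while a hyperbolic fixed point forces rigidity (Szekeres, 1958). We use both mechanisms. Our vanishing theorem borrows the idea of highly folded curves from Michor & Mumford (2006). It follows Nash (1956) in first solving the problem approximately and then perturbing a nondegenerate piece.

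We make the following contributions.

1. We prove the KWKL formula for all elliptic pairs with a common generator, with no commutativity or invertibility assumption. A rigidity statement takes the place of the conjecture (Theorem 3.1).
2. For $d\ge2$, we show that the infimum $D^{\mathrm O}$ vanishes between translates (Theorem 4.1). The conjectured value was half the squared distance.
3. For $d=1$, we characterize uniqueness and determine the low-noise behavior (Theorem 4.3). This refutes the conjecture for both geometries in every dimension (Corollary 4.4).
4. For $d\ge2$, every target can be approximated at arbitrarily small cost in both geometries (Theorem 4.5).

## 2 Dual Geodesics on the Density Manifold

Let $\mathcal P$ be the set of smooth positive probability densities on $\mathbb R^d$ with finite second moment. Fix $\lambda>0$ and put

$$S^{\mathrm O}(\rho)=I,\qquad S^{\mathrm{KW}}(\rho)=\operatorname{Cov}(\rho)+\lambda I.$$

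Throughout, $G\in\{\mathrm O,\mathrm{KW}\}$. SDA work formally on $\mathbb R^d$, so we first fix the regularity.

**Definition 2.1 (Dual geodesic).** A *$G$-dual geodesic* with potential $f\in C^\infty(\mathbb R^d)$ is a curve $(\gamma_t)_{t\in[0,1]}$ in $\mathcal P$, smooth in $(t,x)$ and with continuous mean and covariance, such that

$$\partial_t\gamma_t+\nabla\cdot(\gamma_tS_t\nabla f)=0,\qquad S_t=S^G(\gamma_t).\tag{2}$$

We require that the squared speed $e(t)=\int\nabla f^\top S_t\nabla f\,\gamma_t\,dx$ be finite for each $t$, and that the *action* $\mathcal A=\int_0^1t\,e(t)\,dt$ be finite. The divergence $D^G$ is the infimum of $\mathcal A$, as in (1).

If the flow $\Phi_t$ of $S_t\nabla f$ exists, then $\gamma_t=(\Phi_t)_\#\gamma_0$ and

$$\mathcal A=\mathbb E_{\gamma_0}[a],\qquad a(x)=\int_0^1t\,\frac{d}{dt}f(\Phi_t(x))\,dt.\tag{3}$$

Every potential we construct has bounded derivatives of all orders $\ge2$. The counterexamples therefore do not depend on the technical choices in Definition 2.1.

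**Definition 2.2 (Elliptic family).** For a smooth positive generator $g$ with finite variance, $E(m,\Sigma,g)$ is the distribution with density $\det(\Sigma)^{-1/2}g((x-m)^\top\Sigma^{-1}(x-m))$. Its covariance is $\kappa_g\Sigma$ for a constant $\kappa_g>0$. The family $\mathcal E_g$ of these distributions is invariant under invertible affine maps.

For $\rho\sim E(m_0,\Sigma_0,g)$ and $\nu\sim E(m_1,\Sigma_1,g)$, we write $\Delta m=m_1-m_0$. We let $R\succ0$ solve $R\Sigma_0R=\Sigma_1$, and let $P$ be the orthogonal projection onto $\ker(R-I)$.

## 3 Explicit Expressions Between Elliptic Distributions

**Theorem 3.1 (KWKL for arbitrary elliptic pairs).** *Let $\rho\sim E(m_0,\Sigma_0,g)$ and $\nu\sim E(m_1,\Sigma_1,g)$.*

1. *Exactly one $G$-dual geodesic from $\rho$ to $\nu$ has a quadratic potential, and it stays in $\mathcal E_g$. Every other one lies in $\mathcal E_g$ at only finitely many times.*
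2. *Denote the action of this geodesic by $D^G_{\mathcal E}(\rho\mid\nu)$. For $i=0,1$, put $C_i=\kappa_g\Sigma_i$ and $M_i=C_i^{-1}+\lambda^{-1}I$, and set*
$$B=-\tfrac1\lambda\log\big(M_0^{-1/2}(M_0^{1/2}M_1M_0^{1/2})^{1/2}M_0^{-1/2}\big).$$
*Then $C_t=(e^{-\lambda tB}M_0e^{-\lambda tB}-\lambda^{-1}I)^{-1}$ exists and is positive definite on $[0,1]$. With $S_t=C_t+\lambda I$, define*
$$\dot\Psi_t=BS_t\Psi_t,\quad\Psi_0=I,\qquad W=\int_0^1S_t\Psi_t\,dt,\qquad H=\int_0^1t\,\Psi_t^\top S_t\Psi_t\,dt.$$
*The matrix $W$ is invertible, and*
$$\boxed{D^{\mathrm{KW}}_{\mathcal E}(\rho\mid\nu)=\tfrac12\operatorname{tr}(BC_1)-\tfrac14\log\frac{\det S_1}{\det S_0}+\Delta m^\top W^{-\top}HW^{-1}\Delta m.}\tag{4}$$

*Proof.* See Section A.1.

The expressions in Theorems 4.10 and 4.11 of SDA are values of $D^G_{\mathcal E}$. Formula (4) also yields a low-noise limit for unequal, non-commuting covariances.

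**Corollary 3.2 (Low-noise limit).** *Let $\omega(r)=\frac{r^2\log r^2-r^2+1}{4(r-1)^2}>0$, with $\omega(1)=\frac12$. Then*

$$\lim_{\sigma\searrow0}D^{\mathrm{KW}}_{\mathcal E}\big(E(m_0,\sigma^2\Sigma_0,g)\mid E(m_1,\sigma^2\Sigma_1,g)\big)=\lambda^{-1}\Delta m^\top\omega(R)\Delta m.$$

*Proof.* See Section A.1.

In Otto's geometry, there is a second form of rigidity, which makes no assumption on intermediate times.

**Proposition 3.3 (Affine endpoint maps).** *Let $\rho,\nu\in\mathcal E_g$, and let $q$ be the quadratic O-potential from Theorem 3.1. Suppose an O-dual geodesic from $\rho$ to $\nu$ has a potential $f$ whose time-one map exists and is affine. Then*

$$f(x)=q(x-Px)+f_0(Px),$$

*where the time-one map of $\nabla f_0$ on $\ker(R-I)$ is the translation by $P\Delta m$. If $P\Delta m=0$, then $f-q$ is constant.*

*Proof.* See Section A.2.

## 4 The Infimum Over All Dual Geodesics

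For equal covariances, $D^{\mathrm O}_{\mathcal E}=\frac12|\Delta m|^2$. The next theorem gives the value of the infimum (1) in this case.

**Theorem 4.1 (Vanishing of WKL).** *Let $d\ge2$, $\rho\in\mathcal P$ and $m\in\mathbb R^d$. Then*

$$\boxed{D^{\mathrm O}\big(\rho\mid\rho(\cdot-m)\big)=0.}$$

*More precisely, for each $\varepsilon>0$ there is a smooth potential with periodic gradient whose time-one map is exactly $x\mapsto x+m$ and whose action is less than $\varepsilon$.*

*Proof.* See Appendix B.

The weight $t$ makes early motion cheap. In our construction, most of the mass covers almost the whole distance early and then waits. The difficulty is to achieve this with a time-independent gradient field while every point arrives exactly at its translate.

**Corollary 4.2.** *Let $\rho,\nu\in\mathcal E_g$ with $\dim\ker(R-I)\ge2$. The infimum of the action over O-dual geodesics with affine time-one map equals $D^{\mathrm O}_{\mathcal E}(\rho\mid\nu)-\frac12|P\Delta m|^2$.*

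*Proof.* The action is additive under the splitting in Proposition 3.3. The linear choice of $f_0$ contributes $\frac12|P\Delta m|^2$. By Theorem 4.1, the infimum over $f_0$ is zero. ∎

On the line, the conjecture can be decided for every pair.

**Theorem 4.3 (Dimension one).** *Let $d=1$ and $\rho,\nu\in\mathcal E_g$. If $\Sigma_0\ne\Sigma_1$ or $\rho=\nu$, then the $G$-dual geodesic is unique, and $D^G=D^G_{\mathcal E}$.*

*Otherwise, write $m=\Delta m\neq0$, and let $X\sim\rho$ have variance $\sigma^2$. Then there are infinitely many $G$-dual geodesics, and the following hold.*

1. *$D^{\mathrm O}=\frac12m^2$ if and only if $\mathbb E\,e^{2\pi ikX/m}=0$ for all integers $k\ne0$.*
2. *$D^{\mathrm O}/(\lambda+(\sigma+|m|/2)^2)\le D^{\mathrm{KW}}\le D^{\mathrm O}/\lambda$.*
3. *For Gaussians, $D^G<D^G_{\mathcal E}$.*
4. *For fixed $g$ and $m$, as $\sigma\searrow0$,*
$$D^{\mathrm O}=(1+o(1))\,\frac{m^2}{\log(1/\sigma^2)}.$$

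*Proof.* See Section A.3.

**Corollary 4.4 (Failure in every dimension).** *For Gaussians with commuting covariances and $P\Delta m\ne0$, we have $D^G<D^G_{\mathcal E}$. Moreover, as $\sigma\searrow0$,*

$$D^{\mathrm{KW}}\big(\mathcal N(m_0,\sigma^2\Sigma)\mid\mathcal N(m_1,\sigma^2\Sigma)\big)\le(1+o(1))\frac{|\Delta m|^2}{\lambda\log(1/\sigma^2)}.$$

*Proof.* In a common eigenbasis, both measures are products. A product of one-dimensional dual geodesics has diagonal covariance. It is therefore a dual geodesic, and the actions add. Apply Theorem 4.3 to each factor. ∎

A weaker form of vanishing holds for all pairs and both geometries.

**Theorem 4.5 (Vanishing relaxation).** *Let $d\ge2$ and $\rho,\nu\in\mathcal P$. There are $\nu_n\in\mathcal P$ with $W_2(\nu_n,\nu)\to0$ and $D^G(\rho\mid\nu_n)\to0$.*

*Proof.* See Section A.4.

## 5 Consequences for Divergence-Regularized Control

Consider $x_{t+1}=Ax_t+Bu_t+w_t$ in $\mathbb R^n$, where $B$ now denotes the input matrix and $w_t\sim\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$. SDA penalize the divergence between the controlled and uncontrolled transition laws. These laws are translates of each other, so this is exactly a case in which uniqueness fails.

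**Corollary 5.1 (Control penalties).**

1. *With $D^G_{\mathcal E}$, the WKL and KWKL penalties are $\frac12|Bu|^2$ and $\frac12(Bu)^\top(\Sigma_w+\lambda I)^{-1}Bu$. Hence Corollary 5.1 of SDA holds for $D^G_{\mathcal E}$ without any conjecture.*
2. *With the infimum (1) and $n\ge2$, the WKL penalty is identically zero, and the regularized problem is the unregularized one.*
3. *With the infimum (1) and $\Sigma_w=\sigma^2\Sigma$, the KWKL penalty of each fixed control tends to zero as $\sigma\searrow0$.*

*Proof.* For equal covariances, the geodesic in Theorem 3.1 is a translation at constant speed, which gives the first claim. The other two follow from Theorem 4.1 and Corollary 4.4. ∎

## 6 Conclusions and Future Work

For WKL and KWKL, the choice of geodesic is an essential part of the definition. The geodesic that stays elliptic always exists, is unique, and gives nondegenerate low-noise penalties. The infimum over all geodesics can be strictly smaller, and in dimension at least two the resulting WKL does not separate distributions. A useful extension to nonparametric families will need a rule for selecting the geodesic other than minimizing the action.

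# Appendix

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$. Subscripts $x,y$ denote Euclidean partial derivatives. Auxiliary symbols are local to each proof.

**Structure of the appendix.** Appendix A contains the remaining proofs, except that of Theorem 4.1, which is in Appendix B. Appendix C lists what remains open.

## A Proofs

### A.1 Proof of Theorem 3.1 and Corollary 3.2

For $G=\mathrm O$, a potential $\frac12x^\top Bx+b^\top x$ connects $\rho$ to $\nu$ if and only if $e^B=R$ and $\Delta m=\big(\int_0^1e^{tB}dt\big)(Bm_0+b)$. These equations have a unique solution, as in Datar & Ay (2026). Steps 1–3 treat $G=\mathrm{KW}$, and Step 4 treats both geometries. The substitution in Step 1 and the log-determinant identity in Step 3 are taken from SDA, Appendix A.6.

**1. Covariance.** A quadratic potential has an affine velocity field. By characteristics, the curve stays in $\mathcal E_g$, and (2) is equivalent to

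$$\dot C=SBC+CBS,\qquad\dot m=Sr,\qquad r=Bm+b.\tag{5}$$

The matrix $M=C^{-1}+\lambda^{-1}I$ satisfies $\dot M=-\lambda(MB+BM)$, so $M_t=e^{-\lambda tB}M_0e^{-\lambda tB}$. The equation $XM_0X=M_1$ has a unique positive definite solution. This forces the stated $B$.

For existence on $[0,1]$, write

$$M_t-\lambda^{-1}I=e^{-\lambda tB}N_te^{-\lambda tB},\qquad N_t=M_0-\lambda^{-1}e^{2\lambda tB}.$$

We have $N_0,N_1\succ0$ and $\ddot N_t\preceq0$. Hence $N_t\succ0$ on $[0,1]$.

**2. Mean.** By (5), $r_t=\Psi_tr_0$ and $\Delta m=Wr_0$. Suppose $Wr_0=0$, and put $z_t=\int_0^tS_sr_s\,ds$. Then $z_1=0$ and $r_t=r_0+Bz_t$, so

$$0=\Big[r_0^\top z_t+\tfrac12z_t^\top Bz_t\Big]_0^1=\int_0^1r_t^\top S_tr_t\,dt.$$

Thus $r_0=0$. So $W$ is invertible, and $b=W^{-1}\Delta m-Bm_0$ is the unique choice of $b$.

**3. Action.** We have $e(t)=\operatorname{tr}(BSBC)+r^\top Sr$. By (5),

$$\tfrac{d}{dt}\tfrac12\operatorname{tr}(BC)=\operatorname{tr}(BSBC),\qquad\tfrac d{dt}\log\det S=2\operatorname{tr}(BC).$$

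Integration by parts gives (4).

**4. Rigidity.** For $\mu\in\mathcal P$, a constant $S\succ0$ and smooth $u$, we claim that

$$\nabla\cdot(\mu S\nabla u)=0\ \text{ and }\ \nabla u\in L^2(\mu)\quad\Longrightarrow\quad u\text{ is constant}.\tag{6}$$

Test the equation with $\chi(x/n)\arctan u$, where $\chi$ is a cutoff equal to $1$ near the origin. This gives $\int\chi(x/n)\frac{\nabla u^\top S\nabla u}{1+u^2}\,\mu\,dx=O(1/n)$, and (6) follows.

Parametrize $\mathcal E_g$ by $\vartheta=(m,C)$. The linear map $(B,b)\mapsto(\dot m,\dot C)$ in (5) is bijective, because $\operatorname{tr}(B\dot C)>0$ for $B\neq0$. Each derivative of $\vartheta\mapsto\rho_\vartheta$ therefore has the form $-\nabla\cdot(\rho_\vartheta S\nabla q)$ with $q$ quadratic. By (6), it vanishes only in the zero direction. So, near any parameter, there are finitely many points $x_j$ such that $\vartheta\mapsto(\rho_\vartheta(x_j))_j$ is a local diffeomorphism.

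Now let $\gamma_{t_n}=\rho_{\vartheta_n}$ for distinct times $t_n\to t_*$. Continuity of the moments gives $\vartheta_n\to\vartheta_*$ and $\gamma_{t_*}=\rho_{\vartheta_*}$. The functions $t\mapsto\gamma_t(x_j)$ are smooth, so $(\vartheta_n-\vartheta_*)/(t_n-t_*)$ converges. Hence $\partial_t\gamma_{t_*}=-\nabla\cdot(\gamma_{t_*}S_{t_*}\nabla q)$ for some quadratic $q$. By (2) and (6), $f-q$ is constant. ∎

**Proof of Corollary 3.2.** Multiplying $M_0$ and $M_1$ by $\sigma^2$ does not change $B$. Since $\sigma^2M_i\to(\kappa_g\Sigma_i)^{-1}$, we get $\lambda B\to\log R$. Uniformly in $t$, it follows that $C_t\to0$ and $\Psi_t\to R^t$. The first two terms of (4) tend to zero, while

$$W\to\lambda\int_0^1R^t\,dt,\qquad H\to\lambda\int_0^1tR^{2t}\,dt.$$

Evaluating the integrals gives the claim. ∎

### A.2 Proof of Proposition 3.3

Write the time-one map as $T(x)=Ax+c$. A flow preserves its generator, so $\nabla f(Tx)=A\nabla f(x)$, and therefore

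$$\nabla^2f(Tx)=A\,\nabla^2f(x)\,A^{-1}.\tag{7}$$

The left side is symmetric, so every $\nabla^2f(x)$ commutes with $A^\top A$. Consequently $f=\sum_if_i$ splits over the eigenspaces of $A^\top A$, and so does $T$. The linear part $A_i$ of each component $T_i$ is a number $\sigma_i>0$ times an orthogonal matrix. Along the flow,

$$|T_ix-x|^2\le\int_0^1|\nabla f_i(\Phi_tx)|^2dt=f_i(T_ix)-f_i(x).\tag{8}$$

If $\sigma_i\ne1$, then $T_i$ has a fixed point $z$, which is critical by (8). Thus $A_i=\exp\nabla^2f_i(z)\succ0$, so $A_i=\sigma_iI$. By (7), $\nabla^2f_i$ is $T_i$-invariant. The iterates of $T_i$ or of $T_i^{-1}$ converge to $z$, so this Hessian is constant. Hence $f_i=\frac12\log(\sigma_i)|x-z|^2$ up to a constant.

If $\sigma_i=1$, the right side of (8) has gradient $(A_i^\top A_i-I)\nabla f_i=0$. So $T_i$ has bounded displacement and is a translation. If this translation is trivial, (8) shows that $f_i$ is constant.

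It follows that $A\succ0$. Since $A\Sigma_0A=\Sigma_1$, we obtain $T(x)=m_1+R(x-m_0)$. This map determines the components with $\sigma_i\ne1$, so they agree with those of $q$. On $\ker(R-I)$ it is the translation by $P\Delta m$. ∎

### A.3 Proof of Theorem 4.3

**1. Reduction to the monotone map.** Let $U_t$ be the distribution function of $\gamma_t$. For $t_0>0$ we have $\int_{t_0}^1e(t)\,dt<\infty$. Integrating (2) against a cutoff therefore leaves no flux at $-\infty$, and $\partial_tU+S_tf'\,\partial_xU=0$. By continuity, this extends to $t=0$. Hence $U_t^{-1}\circ U_0$ is the flow of $S_tf'$, and the time-one map is the increasing affine map from $\rho$ to $\nu$.

Since $S_t$ is scalar, KW-dual geodesics are exactly the time changes of O-dual geodesics. Explicitly, take an O-dual geodesic $(\gamma_s)$ with potential $f$ and squared speed $e(s)$. Put $S(s)=\operatorname{Var}(\gamma_s)+\lambda$ and $c=\int_0^1ds/S(s)$. The time change $ds/dt=cS(s)$ gives the KW-dual geodesic with potential $cf$, and its action is

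$$\int_0^1\Big(\int_0^s\frac{du}{S(u)}\Big)e(s)\,ds.\tag{9}$$

If $\Sigma_0\ne\Sigma_1$ or $\rho=\nu$, then $P\Delta m=0$, and Proposition 3.3 gives uniqueness.

**2. Translations.** By reflection and translation, assume $m>0$ and $\mathbb EX=0$. The time-one map of $v=f'$ is $x\mapsto x+m$ if and only if $v$ is positive and $m$-periodic with $\int_0^mdx/v=1$. By (6), distinct $v$ give distinct geodesics.

Write $v=e^h$. An orbit from $x$ reaches $y$ at time $\int_x^ydz/v(z)$, so by (3) the O-action is

$$J(h)=\mathbb E\iint_{0<z<y<m}e^{h(X+y)-h(X+z)}\,dz\,dy.$$

Adding a constant to $h$ does not change $J$. Thus $D^{\mathrm O}=\inf J$ over all smooth $m$-periodic $h$. Allowing measurable real-valued $h$ gives the same infimum: truncate, using $1+e^{h(X+y)-h(X+z)}$ as a dominating function, and then mollify.

The functional $J$ is convex, and $J(0)=m^2/2$. Its derivative at $0$ is $h\mapsto\mathbb E\int_0^m(2y-m)h(X+y)\,dy$. On $e^{2\pi ikx/m}$ with $k\ne0$, this equals $\frac{m^2}{\pi ik}\,\mathbb Ee^{2\pi ikX/m}$. This proves item 1.

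Since $0\le\Phi_s(X)-X\le m$, we have $\lambda\le S(s)\le\lambda+(\sigma+m/2)^2$. Item 2 follows from (9).

**3. Gaussians.** For $G=\mathrm O$, item 3 follows from item 1. For $G=\mathrm{KW}$, take

$$v=\frac{m\,(1+\varepsilon\sin(2\pi x/m))}{\sqrt{1-\varepsilon^2}},\qquad c_0=e^{-2\pi^2\sigma^2/m^2}.$$

Expand the flow in $\varepsilon$ and use $\operatorname{Cov}(X,\varphi(X))=\sigma^2\mathbb E\varphi'(X)$. With $S_0=\sigma^2+\lambda$, this gives

$$e(s)=m^2(1+2\varepsilon c_0\sin2\pi s)+O(\varepsilon^2),\qquad S(s)=S_0+2\varepsilon\sigma^2c_0\sin2\pi s+O(\varepsilon^2).$$

The derivative of (9) at $\varepsilon=0$ is $-\frac{m^2c_0}{\pi}(S_0^{-1}+\sigma^2S_0^{-2})<0$.

**4. Upper bound in item 4.** By scaling, let $m=1$. Put $L=\log(1/\sigma^2)$, fix $\beta\in(0,1)$, and set $K=\beta^2L$. On $(0,1)$, choose

$$e^{-h(x)}=w(x)=e^{Kx}\Big(\frac{1-x}{x}\Big)^\beta.$$

Reducing modulo $1$ gives $J(h)=\iint_{(0,1)^2}k(z,y)\,w(z)/w(y)\,dz\,dy$, where $k(z,y)$ is the probability that $X,z,y$ are in cyclic order on $\mathbb T$.

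For $y<z$, Markov's inequality gives

$$k(z,y)\le\mathbb P(|X|>y)+\mathbb P(|X|>1-z)\le\sigma^{2\beta}\big(y^{-2\beta}+(1-z)^{-2\beta}\big).$$

Since $(yz)^{-\beta}$ is integrable, this region contributes at most $C_\beta\sigma^{2\beta}e^K=o(1/L)$.

For $z<y$, put $u=y-z$. Then $k\le1$ and

$$\frac{w(z)}{w(y)}\le e^{-Ku}\Big(1+\frac{u^\beta}{z^\beta}\Big)\Big(1+\frac{u^\beta}{(1-y)^\beta}\Big).$$

This region contributes at most

$$\int_0^1e^{-Ku}\big(1+C_\beta u^\beta+C_\beta u^{2\beta}(1-u)^{1-2\beta}\big)\,du=\frac{1+o(1)}K.$$

Letting $\beta\nearrow1$ gives $\limsup L\,D^{\mathrm O}\le1$.

**5. Lower bound in item 4.** Fix $\beta>1$, and put $\eta=\sigma^\beta$ and $\tau=\sigma^{2\beta^2}$. Consider any geodesic with $\mathcal A\le1$. Let $N$ be the set of $x$ whose orbit reaches $x+\eta$ in time less than $\tau$.

If $x\in N$, the orbit from $x+\eta$ covers its last stretch of length $\eta$ in time less than $\tau$, by periodicity. So $a(x+\eta)\ge(1-\tau)\eta^2/\tau\to\infty$. By Markov's inequality, $\mathbb P(X\in N+\eta)\to0$, uniformly over these geodesics. Since $\eta/\sigma\to0$, the total variation distance between the laws of $X$ and $X+\eta$ tends to zero. Hence $\mathbb P(X\in N)\to0$ uniformly as well.

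If $x\notin N$, the orbit covers a distance of at least $1-\eta$ during $[\tau,1]$. By Cauchy–Schwarz, $(1-\eta)^2\le a(x)\log(1/\tau)$. Thus $D^{\mathrm O}\ge(1-o(1))/(\beta^2L)$. Let $\beta\searrow1$. ∎

### A.4 Proof of Theorem 4.5

By density and a diagonal argument, it suffices to approximate a finitely supported measure $\sum_ic_i\delta_{p_i}$, with $c_i>0$ and distinct $p_i$.

**1. Basins.** Fix $\eta>0$. Cut $\mathbb R^d$ by parallel hyperplanes into pieces of $\rho$-mass $c_i$. Inside each piece, choose an ellipsoid of mass greater than $c_i-\eta/2$. On it, place a smooth bump of height $1$ whose only interior critical point is the center.

Choose a connected open set of mass less than $\eta/2$ containing all centers and all $p_i$. Since $d\ge2$, a compactly supported diffeomorphism of this set moves the centers to the corresponding $p_i$. Transporting the bumps gives $F\in C_c^\infty(\mathbb R^d;[0,1])$. The set $\{F>0\}$ is a disjoint union of open sets $\Omega_i$ with $|\rho(\Omega_i)-c_i|<\eta$. The only critical point of $F$ in $\Omega_i$ is $p_i$, and $F(p_i)=1$.

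**2. The potential.** Let $0<\zeta<\alpha<1/4$ and $K>0$. Choose a smooth $0\le\chi\le1$ supported in $[\alpha,1-\alpha]$ and equal to $1$ on $[\alpha+\zeta,1-\alpha-\zeta]$. Set

$$c=\min(1,\lambda)\min_{\alpha\le F\le1-\alpha}|\nabla F|^2>0,\qquad\Lambda=\frac{e^K}{cK},\qquad f=\Lambda\int_0^F\chi(s)e^{-Ks}\,ds.$$

The dual geodesic from $\rho$ with potential $f$ exists. Indeed, $\Phi_t-\mathrm{id}$ solves a locally Lipschitz ODE in $C_b(\mathbb R^d;\mathbb R^d)$ and is bounded by the diameter of $\operatorname{supp}F$. Smoothness follows by differentiating the equation.

Along an orbit, $s=F(\Phi_tx)$ satisfies $\dot s\ge c\Lambda\chi(s)e^{-Ks}$. An orbit starting at level at least $\alpha+\zeta$ therefore reaches each higher level $s\le1-\alpha-\zeta$ by time $e^{K(s-1)}$. Its cost in (3) is at most $1/(cK)+\Lambda\zeta$. Points with $F\le\alpha$ do not move, and every orbit costs at most $\Lambda$. Hence

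$$\mathcal A\le\frac1{cK}+\Lambda\zeta+\Lambda\,\rho(\alpha<F<\alpha+\zeta).$$

For each $\alpha$, choose $K$ large and then $\zeta$ small, so that $\mathcal A\le\alpha$.

**3. The endpoint.** The flow maps $\Omega_i\cap\{F\ge2\alpha\}$ into $\Omega_i\cap\{F\ge1-2\alpha\}$, and its displacement is uniformly bounded. As $\alpha\to0$, the endpoint converges in $W_2$ to $\sum_i\rho(\Omega_i)\delta_{p_i}+\rho|_{\{F=0\}}$. As $\eta\to0$, this measure converges to $\sum_ic_i\delta_{p_i}$ weakly and with second moments, hence in $W_2$. ∎

## B Proof of Theorem 4.1

The case $m=0$ is trivial. After rotating and scaling, assume $m=e_1$. The potential will depend only on the first two coordinates $(x,y)$ and will be $1$-periodic in $y$.

A *passage* is a smooth function $f$ on a strip $[x_0,x_1]\times\mathbb T$ with $f_x>0$. The orbit of $\nabla f$ entering at $(x_0,y)$ leaves at $(x_1,h_f(y))$ after a time $\theta_f(y)$. We call $h_f$ the *holonomy* and $\theta_f$ the *transit time*. Orbits are lifted to $\mathbb R^2$, so $h_f=\mathrm{id}$ means that there is no vertical displacement. A *flat zone* is a substrip on which $f$ depends only on $x$.

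If $\psi_t$ is the flow of a vector field $p$ on $\mathbb R$, then

$$\partial_t\psi_t(x)=p(x)\,\psi_t'(x).\tag{10}$$

### B.1 Concentrating the area in a thin range of levels

**Lemma B.1.** *For each $\eta\in(0,1)$, there is a smooth $F$ on $\mathbb R\times\mathbb T$ with the following properties.*

1. *$F(x+1,y)=F(x,y)+2$, $F_x>0$ and $|\nabla F|\ge1$.*
2. *Each orbit of $\nabla F$ is the graph of a $1$-periodic function of $x$.*
3. *The set $\{F\in(0,\eta)+2\mathbb Z\}$ has area at least $1-\eta$ in $\mathbb T^2$.*
4. *$F$ has a flat zone inside $\{\eta<F<2\}$.*

*Proof.* Let $\alpha\in(0,1/3)$. Choose a smooth $1$-periodic $p$ with $\int_0^1p=0$ that is zero on $[0,\alpha/2]$, negative on $(\alpha/2,\alpha)$ and positive on $(\alpha,1)$. For $L>0$ and $N\in\mathbb N$, put

$$\beta(y)=L\sin(2\pi Ny),\qquad F(x,y)=\psi_{\beta(y)+L}(x)+\psi_{\beta(y)-L}(x)-(1+\alpha)+\eta/2.$$

The periodicity and $F_x>0$ are immediate. Property 4 holds on $1\le x\le1+\alpha/2$.

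By (10), $F_y=p(x)\beta'(y)F_x$, so orbits solve $dy/dx=p(x)\beta'(y)$. They are given by the flow of $\beta'$ at time $\int_0^xp$, which is periodic in $x$. This proves property 2.

Consider the set where $2\alpha\le x\le1-\alpha$ and $|\sin2\pi Ny|\le1-\alpha$. Its area does not depend on $N$, and it exceeds $1-\eta$ for small $\alpha$. On this set, $\psi_{\beta+L}(x)\to1$ and $\psi_{\beta-L}(x)\to\alpha$ as $L\to\infty$, uniformly and independently of $N$. Fixing $L$ large gives property 3.

Finally, regard $F_x=\psi'_{\beta+L}(x)+\psi'_{\beta-L}(x)$ as a positive function of $(x,\beta)\in\mathbb T\times[-L,L]$. It exceeds $1$ if $\beta=\pm L$, since one summand equals $1$. It also exceeds $1$ if $p(x)=0$, since the summands are then $e^{(\beta\pm L)p'(x)}$. On the compact set $\{F_x\le1\}$, we therefore have

$$|F_y|=2\pi N\,|p(x)|\sqrt{L^2-\beta^2}\,F_x\ge cN,$$

with $c>0$ independent of $N$. For large $N$, we obtain $|\nabla F|\ge1$ everywhere. ∎

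### B.2 Exact correction of holonomy and transit time

We use the following form of the Nash–Moser theorem (Hamilton, 1982, Part III, Theorem 1.1.3). *Let $\Pi$ be a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space. If $D\Pi$ has a smooth tame family of right inverses, then $\Pi$ is locally surjective.* Spaces of smooth functions on compact manifolds, with or without boundary, are tame.

**Lemma B.2.** *For each $\eta>0$, there is a passage $f_0$, flat near both ends, with $h_{f_0}=\mathrm{id}$, whose width, transit time and total increment are less than $\eta$, and which has the following property. Every pair $(h,\theta)$ in some $C^\infty$-neighborhood of $(\mathrm{id},\theta_{f_0})$ equals $(h_f,\theta_f)$ for a passage $f$ that agrees with $f_0$ near the ends.*

*Proof.* **1. Linearization.** For a passage $f$, let $\upsilon(z)$ and $Y(z)$ be the entry and exit ordinates of the orbit through $z$. Let $\tau(z)$ be the remaining time until exit. Then $\nabla f\cdot\nabla Y=0$ and $\nabla f\cdot\nabla\tau=-1$, and the values of $Y$ and $\tau$ at the exit do not depend on $f$.

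Perturb $f$ in a direction $\varphi$ that vanishes near the ends. The first variation of the entry value of $k\in\{Y,\tau\}$ is then $\int\nabla k\cdot\nabla\varphi\,dt$, taken along the orbit. Use coordinates $(x,\upsilon)$, with partial derivatives $\partial_1,\partial_2$, and note that $dt=dx/f_x$. Integration by parts gives

$$\delta k=\frac{d}{d\upsilon}\int A_k\varphi\,dx+\int B_k\varphi\,dx,\qquad A_k=\frac{\nabla k\cdot\nabla\upsilon}{f_x},\quad B_k=-\partial_1\Big(\frac{k_x}{f_x}\Big)-\partial_2A_k.\tag{11}$$

Call $f$ *nondegenerate* if, for each $\upsilon$, the four components of $\mathbf v=(A_Y,A_\tau,B_Y,B_\tau)^\top$ are linearly independent functions of $x$.

**2. A nondegenerate passage.** Take a nonzero $p\ge0$ in $C_c^\infty(0,1)$ and $\beta(y)=1-\cos2\pi y$. The passage $f=\psi_{\beta(y)}(x)$ on $[0,1]\times\mathbb T$ equals $x$ near the ends. By (10), its holonomy $h$ is the flow of $\beta'$ at time $\int p$. This map fixes $0$ and is not the identity, so $h'$ is nonconstant.

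Extend $f$ to $[0,2]\times\mathbb T$ by $f(2-x,y)=2-f(x,y)$. The orbits of this *block* are symmetric about $x=1$, so its holonomy is the identity. Its transit time $\theta$ is nonconstant, since $\theta(0)=2$ while $\theta(1/2)=2\int_0^1dx/\psi_2'>2$ by Cauchy–Schwarz.

Concatenate finitely many vertical translates of the block. Choose them so that the translates of $\{\theta'\ne0\}$ cover $\mathbb T$, and so do the translates of $\{h''\ne0\}$. Append a flat piece on which $f'=1$ near the ends but $f'\not\equiv1$. For the resulting passage, $Y=\upsilon$.

In any flat zone, $\tau=\tau_0(x)+\vartheta(\upsilon)$ with $\tau_0'=-1/f'$, and $q=|\nabla\upsilon|^2$ depends only on $\upsilon$. Multiplied by $f'$, a relation $c_1A_Y+c_2A_\tau+c_3B_Y+c_4B_\tau=0$ along an orbit reads

$$c_1q+c_2q\vartheta'-c_3q'+c_4\big(2(1/f')'-(q\vartheta')'\big)=0.$$

We evaluate this relation in three kinds of flat zones.

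- On the appended piece, $(1/f')'$ is nonconstant in $x$. Hence $c_4=0$.
- At the ends of the blocks, $q\equiv1$, so $c_1+c_2\vartheta'=0$. For some block, $\vartheta'$ takes different values at its two ends. Hence $c_1=c_2=0$.
- In the middle of a block, $q$ is a translate of $(h')^{-2}$. For some block, $q'\ne0$. Hence $c_3=0$.

So the passage is nondegenerate. The rescaling $f_0(z)=n^{-1}f(nz)$, $n\in\mathbb N$, preserves nondegeneracy and the identity holonomy. It divides the width, transit time and increment by $n$. We take $n$ large.

**3. Local surjectivity.** Choose $\chi(x)\ge0$ that vanishes near the ends and is positive on an interval reaching into the two end zones where $f_0$ is linear. For small $u\in C^\infty([x_0,x_1]\times\mathbb T)$, put

$$f=f_0+\chi u,\qquad\Pi(u)=(h_f-\mathrm{id},\theta_f)\in C^\infty(\mathbb T;\mathbb R^2).$$

By Step 2 and compactness of $\mathbb T$, the Gram matrix $\Gamma(\upsilon)=\int\chi\,\mathbf v\mathbf v^\top dx$ is uniformly invertible for $u$ near $0$. Given $(r_1,r_2)\in C^\infty(\mathbb T;\mathbb R^2)$, define, in the coordinates $(x,\upsilon)$ of $f$,

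$$\delta u=\mathbf v^\top\Gamma^{-1}(0,0,r_1,r_2)^\top.\tag{12}$$

Then $\int\mathbf v\,\chi\,\delta u\,dx=(0,0,r_1,r_2)^\top$ for all $\upsilon$. By (11), formula (12) is a right inverse of $D\Pi(u)$.

It remains to check tameness. The orbit map solves $\partial_1y=\varsigma(x,y)$, where $\varsigma=f_y/f_x$. On $C^1$-bounded sets of $\varsigma$, differentiating this equation and applying interpolation and Gronwall's inequality gives

$$\|y-\upsilon\|_{C^j}\le C_j(1+\|\varsigma\|_{C^j}).$$

The derivative $\partial_2y$ is bounded below, so the inverse change of coordinates satisfies the same estimate. The variation of the orbit map is

$$\delta y(x,\upsilon)=\partial_2y(x,\upsilon)\int_{x_0}^x\frac{\delta\varsigma(\xi,y(\xi,\upsilon))}{\partial_2y(\xi,\upsilon)}\,d\xi,$$

and that of its inverse is $-\delta y/\partial_2y$, read in the coordinates $(x,y)$. These expressions use only differentiation, integration, products, nonvanishing denominators and composition, all of which are smooth tame operations. By induction, both changes of coordinates are smooth tame functions of $u$. The map $\Pi$ and the right inverse (12) are built from them by the same operations. Hamilton's theorem now proves the lemma. ∎

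### B.3 A cheap delay

Let $F$ be as in Lemma B.1. Use coordinates $(s,\upsilon)\in\mathbb R\times\mathbb T$, where $s=F$ and $\upsilon$ labels an orbit of $\nabla F$ by its ordinate in the flat zone. These coordinates are orthogonal. The Euclidean metric is $E_1\,ds^2+E_2\,d\upsilon^2$, with $E_1=|\nabla F|^{-2}\le1$.

**Lemma B.3.** *Let $\vartheta\in C^\infty(\mathbb T)$ be positive. For small $\ell>0$, there are smooth potentials on $\{2-\ell\le s\le2\}$ with $\partial_sf>0$ that depend only on $s$ near both ends. Their increment is $O(\ell^2)$. Their holonomy and transit time, in the label $\upsilon$, tend to $(\mathrm{id},\vartheta)$ in $C^\infty$ as $\ell\to0$.*

*Proof.* Choose $\chi\in C_c^\infty(0,1)$ with $\chi'\ge-1$, with equality on some interval. The function $I(r)=\int_0^1(1+r\chi')^{-1}d\xi$ is strictly convex, with $I(0)=1$, $I'(0)=0$ and $I(r)\to\infty$ as $r\nearrow1$. So $I$ is a diffeomorphism from $(0,1)$ onto $(1,\infty)$.

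For a large constant $\kappa$, define $r(\upsilon)=I^{-1}\big(\kappa\vartheta(\upsilon)/E_1(2,\upsilon)\big)$. Put

$$\xi=\frac{s-2+\ell}{\ell},\qquad f=\kappa\ell^2\big(\xi+r(\upsilon)\chi(\xi)\big).$$

The gradient flow is

$$\dot\xi=\frac{\kappa(1+r\chi')}{E_1},\qquad\dot\upsilon=\frac{\kappa\ell^2r'\chi}{E_2}.$$

This system depends smoothly on $\ell$, including at $\ell=0$. There, $\upsilon$ is constant and the transit time is $E_1(2,\upsilon)I(r(\upsilon))/\kappa=\vartheta(\upsilon)$. ∎

### B.4 Construction of the geodesic

Fix $K\ge2$ and $0<\eta\le e^{-2K}/6$, and take $F$ from Lemma B.1.

**1. The speed profile.** Define a $2$-periodic function by

$$w(s)=1\ \text{ on }[0,\eta],\qquad w(s)=\tfrac K2e^{K(s-2)}\ \text{ on }(\eta,2).$$

Start from the piecewise smooth potential with $df=dF/w(F)$. Along its orbits, $dt=E_1w\,ds\le w\,ds$. All modifications below are repeated in each period, and constants are added so that the pieces match.

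Inside the flat zone of $F$, insert a sufficiently narrow passage $f_0$ from Lemma B.2, with transit time and increment less than $\eta$. Call its domain the *correction strip*. The holonomy over one period remains the identity. The time $\Theta(\upsilon)$ needed for one period is smooth and satisfies $\Theta\le2\eta+\frac12<1$.

**2. Exact arrival.** On the levels $[2-\ell,2]$, insert the delay of Lemma B.3 with $\vartheta=1-\Theta$.

There are finitely many interfaces per period. On both sides of each, the potential is a function of $F$ with positive derivative. Smooth $df/dF$ near the interfaces, keeping it positive and leaving the correction strip unchanged. This does not alter the orbits as curves. For fixed $\ell$, the smoothing can be done between fixed positive bounds on arbitrarily short intervals. We choose them so short that the total time and increment on them are at most $\ell$, and the change in transit time tends to zero in $C^\infty$ as $\ell\to0$.

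Let $(h_\ell,\theta_\ell)$ be the holonomy and transit time from the exit of the correction strip to its next entrance. By construction,

$$(h_\ell,\theta_\ell)\to(\mathrm{id},\,1-\theta_{f_0})\quad\text{in }C^\infty.$$

For small $\ell$, Lemma B.2 therefore lets us replace $f_0$ by a passage with holonomy $h_\ell^{-1}$ and transit time $1-\theta_\ell\circ h_\ell^{-1}<\eta$. Its increment is unchanged.

The resulting potential $f$ is smooth, and $\nabla f$ is $\mathbb Z^2$-periodic. Each orbit starting at the entrance of the correction strip reaches the $e_1$-translate of its starting point at time exactly $1$. Every orbit crosses this entrance. By periodicity and the flow property,

$$\Phi_1(z)=z+e_1\qquad\text{for all }z.$$

So $(\Phi_t)_\#\rho$ is an O-dual geodesic from $\rho$ to $\rho(\cdot-e_1)$.

**3. The action.** In unit time, each orbit crosses every level of $F$ modulo $2$ once. Call a level *regular* if it lies in $(\eta,2)$ and is not affected by the insertions or the smoothing. For small $\ell$, the remaining levels carry a total increment of $f$ of at most $3\eta$. They therefore contribute at most $3\eta$ to $a(z)$ in (3).

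Suppose $F(z)\in(0,\eta)$ modulo $2$. The orbit of $z$ passes all regular levels before it enters the delay. It reaches a regular level $s$ by time

$$3\eta+\int_0^s\tfrac K2e^{K(u-2)}\,du\ \le\ \tfrac12e^{K(s-2)}=\frac{w(s)}K.$$

Since $df=ds/w(s)$ on regular levels, we obtain $a(z)\le3\eta+2/K$. For arbitrary $z$, the cost is at most the total increment over one period, so $a(z)\le3\eta+2e^{2K}/K^2\le e^{2K}$.

Let $\mu$ be the image of $\rho$ on $\mathbb T^2$ under the first two coordinates. By property 3 of Lemma B.1,

$$\mathcal A\le3\eta+\frac2K+e^{2K}\sup\{\mu(N):\ N\subset\mathbb T^2\text{ has area at most }\eta\}.$$

The measure $\mu$ is absolutely continuous and does not depend on $K$ or $\eta$. The supremum therefore tends to zero with $\eta$. Choosing first $K$ large and then $\eta$ small makes $\mathcal A<\varepsilon$. ∎

## C Further Directions and Limitations

For $d\ge2$, we do not determine the infimum $D^G$ for general elliptic pairs with unequal covariances. In particular, when $P\Delta m=0$, Proposition 3.3 leaves open the existence of geodesics with non-affine endpoint maps. Theorem 4.5 reaches a general target only approximately.

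We also do not know whether $D^{\mathrm{KW}}$ vanishes between translates at a fixed noise level. The covariance changes along the curves of Appendix B, so that construction does not transfer directly. Finally, for non-commuting covariances, the mean term in (4) still requires solving one linear matrix ODE.
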